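# The Most Difficult Repeated Coordination Games under Partial Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated win-lose coordination games in which $n$ players have no common names for their choices, and each player sees only the moves of her neighbours in a fixed observation network. We ask how the greatest optimal expected coordination time grows with the maximum number $m$ of choices per player.

This time is bounded exactly when the players can be ordered so that each observes all her predecessors. Otherwise it is at least linear in $m$. If observation is mutual, it is $\Theta(m^\kappa)$, where $\kappa$ is the degeneracy of the graph of missing links, and Reed–Solomon codes give the most difficult games. If the network is acyclic, the exponent over games with a linear winning relation is exactly $n$ minus a linear index coding rate. Over all games, it lies between this value and an entropy maximum.

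Finally, we show that no effective classification covers all networks. It is undecidable whether the exponent over all games equals $n-4$, even for acyclic networks in which each player observes at most four others.

## 1 Introduction

In a win-lose coordination game (WLC-game), the players choose simultaneously and either all win or all lose. In the repeated game they keep trying until they win. They may agree on a protocol beforehand, but it must be *structural*: it cannot depend on the names of choices or players. We measure a protocol by its *expected coordination time* (ECT).

Kuusisto and Rönnholm [1] settled the two-player problem. Every two-player game can be won in fewer than three rounds on average. Except at size three, the most difficult game is the choice matching game, in which the players must pick the same one of $m$ indistinguishable options. They leave open the classification for more players.

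Their model lets everybody see every move, which is a strong assumption in a larger group. Radio stations searching for compatible channels, for instance, overhear only the stations nearby. We therefore pose their question for $n$ players and a directed network $D$ that specifies who observes whom. Let $T_D(m)$ be the greatest optimal ECT among games with at most $m$ choices per player. The *exponent* of $D$ is
$$\gamma(D)=\limsup_{m\to\infty}\frac{\log T_D(m)}{\log m}.$$

**Our contributions.** A network is *mutual* if observation is symmetric, and *acyclic* if it has no directed cycle. A *chain* is a sequence of players, each of whom observes all the earlier ones.

**Theorem.** *Fix a network $D$ on $n$ players.*

1. *If some chain contains all players, then $T_D(m)=O(1)$. Otherwise $T_D(m)=\Omega(m)$.*
2. *If $D$ is mutual, then $T_D(m)=\Theta(m^{\kappa})$, where $\kappa$ is the degeneracy of the complement of $D$.*
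3. *If $D$ is acyclic, then $m^{n-\beta(D)-o(1)}\le T_D(m)\le n\,m^{\eta(D)}$. Here $\beta(D)$ is a linear index coding rate and $\eta(D)$ is a maximum over entropy functions. For linear games, the lower exponent is exact.*

*Moreover, it is undecidable whether $\gamma(D)=n-4$ for a given acyclic network in which each player observes at most four others.*

The table lists cases in which we obtain the exact order of growth over all games.

| Network | $T_D(m)$ | Games attaining this order |
|---|---|---|
| has a chain through all players | $\Theta(1)$ | any |
| mutual | $\Theta(m^\kappa)$ | Reed–Solomon codes |
| acyclic, with perfect underlying graph of clique number $\omega$ | $\Theta(m^{n-\omega})$ | separate choice matching games |
| the five-player network of Example 6.6 | $\Theta(m^{5/2})$ | overlapping choice matching games |

Thus constant coordination time is lost as soon as two players cannot see each other. The $n$-player choice matching game also loses its special status, since it has bounded optimal ECT in every connected mutual network.

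We note two limitations. First, the constants in our asymptotic notation depend on $n$, and we do not optimize them. Second, we do not know whether either bound in part 3 is always exact. The undecidability theorem does not depend on this question.

**Related work.** Symmetry-constrained play in repeated coordination games goes back to Crawford and Haller [2]. Kramarz [3] studies a many-player version, and the relational framework comes from [4]. Two players who see nothing of each other face, in the choice matching game, the rendezvous problem of Anderson and Weber [5], which takes time $\Theta(m)$. This is the smallest nontrivial instance of part 2. Repeated games with neighbourhood monitoring appear in [6], and label-symmetric coordination with local communication in [7]. Those papers concern equilibrium payoffs and efficiency.

Linear index codes and their description by matrix rank are studied in [8]. Riis [9] connected network coding with a different team problem, the guessing game. Our parameter $\eta$ is a normalized maximal divergence from a Bayesian network model; see [10] for such maxima.

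Distributed synthesis is a classical source of undecidability under partial observation [11]. Its input includes a specification, whereas ours is only a graph. Closer to our result are the undecidability theorems for entropy functions of Li [12], Kühne and Yashfe [13], and Yashfe [14]. The use of sofic groups in Section 7 is taken from [13], and the method of recovering a multiplication from an almost entropic function is taken from [14]. What we add is the connection with coordination times and the encoding of these configurations by an observation network.

**Techniques used.** The upper bounds come from three explicit protocols. The lower bounds come from a single invariance argument: when the winning relation is a vector space, certain translations of the play are invisible to every player who would have to correct them. This remains true however long the play lasts. For undecidability, we construct networks whose exponent is maximal only if the observation pattern enforces a prescribed projective configuration.

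## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$. Logarithms are to base two, and $m\ge2$.

**Definition 2.1.** An $n$-player **WLC-game** $G$ consists of disjoint, finite, nonempty choice sets $C_1,\dots,C_n$ and a **winning relation** $W\subseteq C_1\times\dots\times C_n$ in which every choice occurs. Its **size** is $\max_j|C_j|$. A player is **active** if she has at least two choices. For $S\subseteq[n]$, the projection of $W$ to $S$ is denoted by $W_S$.

**Definition 2.2.** A game is **linear** if the $C_j$ are vector spaces over a common finite field and $W$ is a subspace of their product.

The vector space operations are not part of the structure available to the players. Any subspaces $U_1,\dots,U_n$ of a finite vector space $U$ define a linear game, by taking dual spaces:
$$C_j=U_j^*,\qquad W=\{(\varphi|_{U_1},\dots,\varphi|_{U_n}):\varphi\in U^*\}.$$
In this game,
$$\dim W_S=\dim\sum_{j\in S}U_j. \tag{1}$$

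A function $h$ on the subsets of a finite set is **almost entropic** if it is a pointwise limit of functions $S\mapsto c\,H(X_S)$. Here $c>0$, $X$ is a tuple of finitely valued random variables, and $H$ is Shannon entropy. These functions form a closed set. They vanish on $\emptyset$, are monotone, and are submodular:
$$h(A)+h(B)\ge h(A\cup B)+h(A\cap B).$$
We write $h(A\mid B)=h(A\cup B)-h(B)$ and use commas for unions.

## 3 Repeated WLC-Games with Partial Observation

**Definition 3.1.** A **network** $D$ assigns to each player $j$ the set $P_j\subseteq[n]\setminus\{j\}$ of players she observes. Put $N_j=P_j\cup\{j\}$. A **history** is a finite sequence of choice profiles, and the **view** of $j$ is its restriction to $N_j$. A **protocol** $\pi$ assigns to each player $j$ and view $v$ a distribution $\pi_j(v)$ on $C_j$.

The players know $G$ and $D$ and randomize independently. For convenience we let the play continue forever. The ECT is the expected index of the first round whose profile lies in $W$.

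**Definition 3.2.** An **automorphism** $g$ of $(G,D)$ permutes the players and the choices, maps each $C_j$ onto $C_{gj}$, and preserves $D$ and $W$. A protocol is **structural** if
$$\pi_{gj}(gv)(gc)=\pi_j(v)(c)$$
for all automorphisms $g$, players $j$, views $v$ and choices $c$. It is **named** if this holds for all automorphisms that fix every player.

For the complete network, structural protocols are those of [1], restricted to one game. The **optimal ECT** of $(G,D)$ is the infimum over structural protocols, and $T_D(m)$ is its maximum over games of size at most $m$.

For a history $x$, let $p_j(x)$ be the product of the probabilities with which $j$ makes her successive choices in $x$. It depends only on her view, and
$$\Pr[x]=\prod_j p_j(x). \tag{2}$$

A player may also be allowed to remember private random draws. Averaging $p_j$ over those draws and taking ratios at consecutive views gives a protocol with the same law of play. This is Kuhn's construction [15]. It preserves invariance if we use the uniform distribution whenever a denominator vanishes.

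Names for the players are worth at most a constant factor.

**Lemma 3.3.** *If a named protocol wins within $L$ rounds with probability at least $p>0$, then some structural protocol has ECT at most $L(n!)^n/p$.*

*Proof.* Divide time into blocks of $L$ rounds. At the start of each block, every player privately draws a uniform automorphism $g$. She then follows her part of the image of the given protocol under $g$, using only observations from that block. This rule is invariant under all automorphisms.

The automorphisms fixing every player form a subgroup of index at most $n!$. With probability at least $(n!)^{-n}$, all draws lie in this subgroup, and then the players follow the original protocol. Hence each block independently contains a win with probability at least $p(n!)^{-n}$. ∎

## 4 Protocols for Partial Observation

We begin with acyclic networks, where no player receives feedback. Define
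$$F_D(h)=\sum_{j=1}^n h(j\mid P_j)-h([n]),$$
$$\eta(D)=\max\{F_D(h): h\text{ almost entropic on }[n],\ h(j)\le1\text{ for all }j\}.$$
The maximum exists by compactness. A player has *level* one if she observes nobody. Otherwise her level is one more than the greatest level she observes.

**Definition 4.1.** Let $X$ be uniform on $W$. The **following protocol** works in blocks of $n$ rounds. A player $j$ of level $l$ plays uniformly before round $l$ of a block. In round $l$ she draws from the law of $X_j$ given that $X_{P_j}$ equals the choices she has just observed. If that event is impossible, she draws uniformly. She repeats the drawn choice until the block ends.

**Theorem 4.2.** *Let $D$ be acyclic, let $G$ be any game of size at most $m$, and put $h_W(S)=H(X_S)$. The following protocol is structural, and each block ends in a win with probability at least $2^{-F_D(h_W)}$. Its ECT is therefore at most*
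$$n\,2^{F_D(h_W)}\le n\,m^{\eta(D)}.$$

*Proof.* Automorphisms preserve levels and the law of $X$, so the protocol is structural. When a player makes her draw, everybody she observes has already made theirs. The last profile of a block is thus winning with probability
$$\sum_{w\in W}\prod_j\Pr[X_j=w_j\mid X_{P_j}=w_{P_j}]\ \ge\ |W|\,2^{-\sum_jH(X_j\mid X_{P_j})}=2^{-F_D(h_W)},$$
by the inequality of arithmetic and geometric means. The blocks are independent. Finally, $h_W/\log m$ is admissible in the definition of $\eta(D)$. ∎

By Lemma 3.3, this bound applies, up to a constant factor, to every network containing $D$. For example, a connected mutual network contains a spanning tree in which each player observes her parent. On such a tree, choice matching has $F_D(h_W)=0$, so its optimal ECT is bounded.

Next we use feedback. For any network, put
$$\kappa(D)=\max_{\emptyset\ne S\subseteq[n]}\ \min_{j\in S}|S\setminus N_j|.$$
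For a mutual network, this is the degeneracy of the complement graph.

**Theorem 4.3.** *If $D$ is mutual, every game of size at most $m$ has optimal ECT $O(m+m^{\kappa(D)})$.*

*Proof.* Write $\kappa=\kappa(D)$, and let $S$ be the set of active players, which we may assume nonempty. Fix a leader $\ell\in S$ with $|S\setminus N_\ell|\le\kappa$. Her team is $S\cap N_\ell$. Consider the following named **leader protocol**.

1. In the first $m$ rounds, each team member plays her choices in a uniformly random order, repeating the last one if necessary. The *label* of a choice is the round in which it first appears.
2. The leader draws $w\in W$ uniformly. She knows the label of $w_j$ for every team member $j$. She announces these labels in binary, using her choices with labels $1$ and $2$. This takes at most $n\lceil\log m\rceil$ rounds, and by mutuality the whole team can read the message.
3. For $m^\kappa$ rounds, the team plays its part of $w$ while everybody else chooses uniformly.

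Given $w$, each round of the last phase independently produces $w$ with probability at least $m^{-\kappa}$. The protocol therefore wins with probability at least $1/2$. Apply Lemma 3.3. ∎

Our third protocol applies to linear games in arbitrary networks. By a *component* we mean a strongly connected component of the network induced on the active players. We order the components so that nobody observes a later one.

**Definition 4.4.** Let $G$ be linear and let $Q$ be a component. Let $B_Q$ be the space of vectors $y\in\prod_jC_j$ that vanish outside $Q$ and satisfy $y_{N_j}\in W_{N_j}$ for every $j\in Q$. The **ambiguity** of $(G,D)$ is
$$\Lambda=\frac{\prod_Q|B_Q|}{|W|}.$$

In an acyclic network the components are single players, and $B_{\{j\}}$ is naturally the kernel of the projection $W_{N_j}\to W_{P_j}$. In that case
$$\Lambda=\frac1{|W|}\prod_j\frac{|W_{N_j}|}{|W_{P_j}|}=2^{F_D(h_W)}. \tag{3}$$

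**Theorem 4.5.** *In any network, a linear game of size at most $m$ has optimal ECT $O((m+\Lambda)\log m)$.*

*Proof.* We describe a named **relay protocol**. First, all players label their choices as above. Active players can then send bits to their observers. By relaying, all members of a component can share $b$ bits each in $O(b)$ rounds.

Player $j$ knows the relation $W_{N_j}$ written in terms of labels. It belongs to a fixed list of at most $(m!)^n$ relations. In $O(m\log m)$ rounds, the members of each component share their labelled relations.

The players now make repeated attempts, in each of which the components act in order. At the turn of $Q$, its members share the labels of the current choices they observe outside $Q$. Its first member then draws uniformly among the assignments to $Q$ that, together with those choices, satisfy $W_{N_j}$ for every $j\in Q$. If there is none, she takes the assignment with all labels equal to $1$. The assignment is relayed, and the members of $Q$ play it until the attempt ends. An attempt takes $O(\log m)$ rounds.

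Fix $w\in W$. If the earlier components play according to $w$, the admissible assignments to $Q$ form the coset of $B_Q$ through $w_Q$. So an attempt ends at $w$ with probability $\prod_Q|B_Q|^{-1}$, and ends in $W$ with probability $1/\Lambda$. Make $\lceil\Lambda\rceil$ attempts and apply Lemma 3.3. ∎

## 5 Optimal Expected Coordination Times in Linear Games

We now show that no amount of signalling or learning overcomes the ambiguity.

**Theorem 5.1.** *Let $G$ be linear and let $D$ be any network. Under every structural protocol, each round is winning with probability at most $1/\Lambda$. Hence the optimal ECT is at least $\Lambda/2$.*

*Proof.* Fix $r$ and consider histories $x$ of length $r$. Let $x+y$ denote the result of adding the profile $y$ in every round. Translation by $w\in W$ is an automorphism, so $p_j(x+w)=p_j(x)$.

Let $y\in B_Q$ and $j\in Q$. Some $w\in W$ agrees with $y$ on $N_j$. Since $p_j$ depends only on the view of $j$, we get $p_j(x+y)=p_j(x)$. Thus $p_Q=\prod_{j\in Q}p_j$ is invariant under $B_Q$.

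The function $p_Q$ does not depend on later components. For fixed histories of the earlier components, it is a probability distribution on the histories of $Q$. Indeed, summing out the choices of $Q$ from round $r$ back to round $1$ gives one. By invariance, this distribution gives mass at most $1/|B_Q|$ to any prescribed choices of $Q$ in round $r$.

Now fix $w\in W$ and sum (2) over the histories ending in $w$, treating the components from last to first. The result is at most $\prod_Q|B_Q|^{-1}$. Summing over $w$ proves the first claim.

The first winning round $\tau$ therefore satisfies $\Pr[\tau\le r]\le r/\Lambda$, and
$$\mathbb E\tau=\sum_{r\ge0}\Pr[\tau>r]\ge\sum_{r\ge0}\max\{0,1-r/\Lambda\}\ge\Lambda/2.\qquad∎$$

By (3) and Theorem 4.2, we obtain the following.

**Corollary 5.2.** *In an acyclic network, every linear game has optimal ECT between $\Lambda/2$ and $n\Lambda$. The following protocol is optimal for it within a factor $2n$.*

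In an arbitrary network, the relay protocol is likewise optimal within a factor $O(\log m)$ for linear games with $\Lambda\ge m$.

## 6 The Most Difficult Games

### 6.1 Mutual observation

**Proposition 6.1.** *For every network, $T_D(m)=\Omega(m^{\kappa(D)})$.*

*Proof.* Choose $S$ attaining the maximum in the definition of $\kappa=\kappa(D)$, and put $k=|S|-\kappa$. Then $k\ge1$ and $|N_j\cap S|\le k$ for all $j\in S$. For $m\ge2n$, take a power of two $q$ with $m/2<q\le m$.

Assign distinct points of $\mathbb F_q$ to the players in $S$, and give each of them the choice set $\mathbb F_q$. The other players have a single choice. A profile wins if it lists the values of a polynomial of degree less than $k$ at the assigned points.

Any $k$ values can be interpolated, so each $B_Q$ contains all vectors supported on $Q$. Hence $\Lambda=q^{|S|-k}=q^\kappa$, and Theorem 5.1 applies. ∎

Let $\omega(D)$ be the greatest length of a chain. Along a chain, submodularity bounds $\sum h(j\mid P_j)$ by the value of $h$ on the chain, which is at most $h([n])$. Every other player contributes at most one. Thus, for acyclic $D$,
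$$\eta(D)\le n-\omega(D). \tag{4}$$

**Theorem 6.2.** *For any network, $T_D(m)=O(1)$ if $\omega(D)=n$, and $T_D(m)=\Omega(m)$ otherwise. For a mutual network, $T_D(m)=\Theta(m^{\kappa(D)})$.*

*Proof.* If $\omega(D)=n$, apply Theorem 4.2 and (4) to the acyclic subnetwork formed by the chain, and then apply Lemma 3.3.

If $\kappa(D)=0$, every nonempty set of players has a member who observes all the others. Removing such members one at a time and reversing their order gives a chain of length $n$. So $\omega(D)<n$ implies $\kappa(D)\ge1$, and Proposition 6.1 gives the linear lower bound.

For mutual networks, the case $\kappa(D)=0$ has just been covered. The case $\kappa(D)\ge1$ follows from Theorem 4.3 and Proposition 6.1. ∎

If we admit only games in which every player is active, the same proofs apply with $S=[n]$. For a mutual network, the answer is then $\Theta(m^\delta)$ with $\delta=\min_j(n-|N_j|)$, provided $\delta\ge1$.

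### 6.2 Acyclic observation

**Definition 6.3.** A **linear index code** for $D$ is a subspace $Y\subseteq(\mathbb F_q^d)^n$ such that, for every $j$ and every $a\in\mathbb F_q^d$, some $y\in Y$ has $y_j=a$ and vanishes on $P_j$. Its **rate** is $\dim Y/d$. Let $\beta(D)$ be the infimum of the rates over all finite fields and all $d\ge1$.

This is the usual notion for a broadcast in which receiver $j$ wants message $j$ and already knows the messages of the players she does *not* observe. The space $Y$ consists of the linear forms that the sender reveals.

**Theorem 6.4.** *Let $D$ be acyclic. The greatest optimal ECT among linear games of size at most $m$ is $m^{n-\beta(D)+o(1)}$. Over all games,*
$$m^{n-\beta(D)-o(1)}\le T_D(m)\le n\,m^{\eta(D)}.$$

*Proof.* Use a linear index code of rate $\rho$ as the winning relation. By (3), the resulting game has size $q^d$ and ambiguity $(q^d)^{n-\rho}$. Its direct powers have the same rate and sizes $q^{2d},q^{3d},\dots$. Theorem 5.1 therefore gives a lower bound $\Omega(m^{n-\rho})$, with a constant depending on the code. Let $\rho$ approach $\beta(D)$.

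Conversely, take a linear game of size $q^d$ over $\mathbb F_q$, with $d\ge1$. Let $B_j\subseteq C_j$ be the kernel of $W_{N_j}\to W_{P_j}$. Choose linear embeddings $C_j\subseteq\mathbb F_q^d$ and complements $E_j$ of $B_j$ in $\mathbb F_q^d$. Then
$$Y=W+(E_1\times\dots\times E_n)$$
is a linear index code, and
$$\dim Y\le\dim W+\sum_j(d-\dim B_j)=nd-\log_q\Lambda.$$
Hence
$$\Lambda\le(q^d)^{n-\beta(D)}. \tag{5}$$
Corollary 5.2 gives the upper bound for linear games. The upper bound for all games is Theorem 4.2. ∎

**Corollary 6.5.** *If $D$ is acyclic and its underlying undirected graph is perfect, then $T_D(m)=\Theta(m^{n-\omega(D)})$.*

*Proof.* In an acyclic network, the chains are exactly the cliques of the underlying graph. So this graph has a proper colouring with $\omega(D)$ colours. Take a power of two $q\in(m/2,m]$, and let a profile in $\mathbb F_q^n$ win if it is constant on each colour class. This game has ambiguity $q^{n-\omega(D)}$. The matching upper bound follows from (4). ∎

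The corollary covers all transitive acyclic networks and all networks with two levels. In general, however, the exponent need not be an integer.

**Example 6.6.** Let $P_1=P_2=\emptyset$, $P_3=\{1\}$, $P_4=\{1,2\}$ and $P_5=\{2,3\}$. For an admissible $h$, put
$$\Sigma=\sum_jh(j\mid P_j)=h(2)+h(1,3)+h(1,2,4)-h(1,2)+h(2,3,5)-h(2,3).$$
Since $h(1,2)+h(2,3)\ge h(2)+h(1,3)$, we have $\Sigma\le2h([5])$. Thus $F_D(h)\le\Sigma/2\le5/2$.

For the lower bound, let $U_j\subseteq\mathbb F_q^5$ be spanned by the basis vectors numbered $j$ and $j+1$ modulo $5$. By (1) and (3), the associated game has size $q^2$ and ambiguity $q^5$. Hence $T_D(m)=\Theta(m^{5/2})$.

## 7 Undecidability of the Exponent

**Theorem 7.1.** *No algorithm decides whether $\gamma(D)=n-4$ for a given acyclic network $D$ on $n$ players, each of whom observes at most four others.*

We use three published results.

**(A)** There is a finitely presented solvable group $K_0$ with undecidable word problem [16].

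**(B)** Solvable groups are sofic, and free products of sofic groups are sofic [17]. A group $K$ is *sofic* if, for every finite $A\subseteq K$ containing $1$ and every $\varepsilon>0$, there are $d$ and a map $\theta:A\to\mathrm{Sym}(d)$ with the following properties in normalized Hamming distance:

- $\theta(1)$ is within $\varepsilon$ of the identity;
- $\theta(a)\theta(b)$ is within $\varepsilon$ of $\theta(ab)$ whenever $a,b,ab\in A$;
- distinct elements have images at distance at least $1-\varepsilon$.

**(C)** The Ahlswede–Körner lemma, in its limiting form ([18, Lemma 5]; see also [19]). Let $h$ be almost entropic on $E$, and let $X,Y,Z\subseteq E$. Then $h$ has an almost entropic extension by an element $u$ such that $h(u\mid X,Y)=0$ and
$$h(A\mid u)=h(A\mid Z)\quad\text{for }A\in\{X,\ Y,\ X\cup Y\}.$$

### 7.1 The network

Let $K=K_0*\langle g\rangle$ be the free product of $K_0$ with an infinite cyclic group. It is finitely presented and sofic. Given a word $v$ in the generators of $K_0$, consider $vgv^{-1}g^{-1}$. This element is trivial if $v=1$ in $K_0$. Otherwise it is cyclically reduced of length four in the free product, and so has infinite order.

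From $v$ we can compute a finite semigroup presentation of $K$ with these properties:

- there are distinct generator symbols $e$ and $f$, representing $1$ and $vgv^{-1}g^{-1}$;
- every relation has the form $st=u$ with $s,t,u$ generators;
- the relations include $es=s$ and $se=s$ for every generator $s$.

To obtain it, add formal inverses and the symbols $e,f$ with their defining relations. Then split long relations by introducing generators for their prefixes, and pad short ones with $e$.

The network $D_v$ starts with the following players.

1. A chain $b_1,b_2,b_3,b_4$, whose members observe only their predecessors.
2. For each generator $s$ and distinct $i,j\in[4]$, a player $s_{ij}$ who observes only $b_i$, and a twin $s'_{ij}$ who observes only $b_j$.
3. A further twin $f''_{12}$ of $f_{12}$, who observes only $e_{12}$.

To **test** a set $X$ of two or three players, we add $5-|X|$ new players in a sequence. Each observes $X$ and the earlier players of that sequence. We test:

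- every pair $\{s_{ij},s'_{ij}\}$, and the pair $\{f_{12},f''_{12}\}$;
- every triple $\{b_i,b_j,s_{ij}\}$;
- every triple $\{s_{ij},t_{jk},u_{ik}\}$, where $st=u$ is a relation and $i,j,k$ are distinct.

This completes $D_v$. It is acyclic, and nobody observes more than four players. Let $n$ be its number of players. By (4),
$$\gamma(D_v)\le\eta(D_v)\le n-4.$$

### 7.2 Nontrivial words give difficult games

**Lemma 7.2.** *If $v\ne1$ in $K_0$, then $\gamma(D_v)=n-4$.*

*Proof.* Fix $0<\delta<1$. We first find $d\times d$ permutation matrices $M_s$ over $\mathbb F_2$ such that
$$\operatorname{rank}(M_sM_t-M_u)\le\delta d\ \text{ for each relation }st=u,\qquad \operatorname{rank}(M_f-M_e)\ge(1-\delta)d.$$

Apply (B) to the elements represented by the generators, together with $f^2,\dots,f^L$. The first condition holds once $\varepsilon\le\delta$. For $k\le L$, the permutation $\theta(f)^k$ fixes at most $(k+2)\varepsilon d$ points, because $f^k\ne1$. So $\theta(f)$ has at most $(1/L+L(L+2)\varepsilon)d$ cycles. The rank of $M_f-I$ is $d$ minus the number of cycles, and $M_e-I$ has rank at most $\varepsilon d$. Taking $L$ large and then $\varepsilon$ small gives the second condition.

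We assign to each player a subspace of $U=(\mathbb F_2^d)^4$. Write $a^{(i)}$ for the row vector $a$ placed in the $i$th summand. Player $b_i$ receives that summand. Player $s_{ij}$ and her twins receive
$$\{a^{(i)}+(aM_s)^{(j)}:a\in\mathbb F_2^d\}.$$
This space meets each of the $i$th and $j$th summands trivially. The spaces of $f''_{12}$ and $e_{12}$ together span dimension $d+\operatorname{rank}(M_f-M_e)\ge(2-\delta)d$.

A tested pair spans dimension $d$, and a triple $\{b_i,b_j,s_{ij}\}$ spans dimension $2d$. The sum of the spaces of $s_{ij}$ and $t_{jk}$ contains every $a^{(i)}+(aM_sM_t)^{(k)}$. Hence each remaining tested triple spans dimension at most $(2+\delta)d$.

Give each test player, in order, a largest possible subspace of dimension at most $d$ that meets the span of her observed players trivially. Then every player in the network adds at least $(1-\delta)d$ dimensions to the span of those she observes. By (1) and (3), the associated game has size $2^d$ and
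$$\log\Lambda\ge n(1-\delta)d-4d.$$
By (5), $n-\beta(D_v)\ge n-4-n\delta$. Let $\delta\to0$ and apply Theorem 6.4. ∎

### 7.3 Trivial words lower the exponent

**Lemma 7.3.** *If $v=1$ in $K_0$, then $\eta(D_v)<n-4$.*

*Proof.* Suppose that an admissible $h$ has $F_{D_v}(h)=n-4$. We call $h(X)$ the *rank* of $X$, and write $\operatorname{cl}(X)=\{z:h(z\mid X)=0\}$. Two elements of rank one are *parallel* if they have joint rank one. They then have the same closure.

*Step 1: the tests are satisfied.* We have
$$F_{D_v}(h)=h(b_1,\dots,b_4)-h([n])+\sum_{j\notin\{b_1,\dots,b_4\}}h(j\mid P_j).$$
So every term of the sum equals one, and $h([n])=h(b_1,\dots,b_4)\le4$. A test of $X$ gives $h([n])\ge h(X)+5-|X|$. Applied to a tested pair, this shows that $h([n])=4$. Hence any $k$ of the $b_i$ have rank $k$, and every tested set satisfies $h(X)\le|X|-1$.

In particular, twins are parallel. Since $h(f''_{12}\mid e_{12})=1$, it follows that
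$$h(f_{12},e_{12})=2. \tag{6}$$

The definitions below apply to $h$ and to its almost entropic extensions. An *arrow* $i\to j$ is an element $x$ with
$$h(x)=1,\qquad h(x,b_i)=h(x,b_j)=h(x,b_i,b_j)=2.$$
Each $s_{ij}$ is such an arrow, by its twin and its test with $b_i,b_j$.

An arrow together with one of its endpoints has the other endpoint in its closure. Therefore, if some arrows form a tree on $I\subseteq[4]$, these arrows together with any one $b_i$, $i\in I$, have rank $|I|$. As they are $|I|$ elements of rank one, every subset of them has rank equal to its size. We use this fact for the rank computations below.

*Step 2: composing arrows.* Let $x:i\to j$ and $y:j\to k$ be arrows, with $i,j,k$ distinct. A *composite* of $(x,y)$ is an element of rank one in $\operatorname{cl}(x,y)\cap\operatorname{cl}(b_i,b_k)$. It is an arrow $i\to k$, because $h(b_i\mid x,y)=h(b_k\mid x,y)=1$. Any two composites $p,p'$ are parallel, since submodularity gives
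$$h(p,p')\le h(x,y)+h(b_i,b_k)-h(x,y,b_i,b_k)=1.$$

Now let $z:k\to l$ be an arrow to the fourth index. Let $p$ be a composite of $(x,y)$ and $q$ a composite of $(y,z)$. We claim that
$$(p,z)\text{ and }(x,q)\text{ have the same composites.} \tag{7}$$
Let $r$ be a composite of $(x,q)$. Then $p,z,r$ all lie in both $\operatorname{cl}(x,y,z)$ and $\operatorname{cl}(b_i,b_k,b_l)$. These two sets have rank three, and their union has rank four. Thus $h(p,z,r)\le2=h(p,z)$, so $r$ is a composite of $(p,z)$. The converse is symmetric, using $b_i,b_j,b_l$.

*Step 3: products exist.* A *family* $s$ consists of one arrow $s_{ij}:i\to j$ for each $i\ne j$. A family $u$ is a *product* of $(s,t)$ if $u_{ik}$ is a composite of $(s_{ij},t_{jk})$ for all distinct $i,j,k$. Call $s$ *coherent* if it is a product of $(e,s)$ and of $(s,e)$. By the tests, each defining relation $st=u$ makes $u$ a product of $(s,t)$. In particular, every generator is coherent.

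We show that coherent families $s,t$ have a coherent product in some almost entropic extension. Fix $i\ne k$, let $j,l$ be the other two indices, and put
$$X=\{s_{ij},t_{jk}\},\qquad Y=\{b_i,b_k\},\qquad Z=\{s_{il},t_{lk}\}.$$
Each of these sets has rank two. Also $h(X,Y)=h(Y,Z)=3$ and $h(X,Y,Z)=4$. Coherence gives $X\cup Z\subseteq\operatorname{cl}(s_{ij},e_{jl},t_{lk})$, and $X\cup Z$ contains a tree with three arrows. So $h(X,Z)=3$ as well.

Let $u_{ik}$ be the element supplied by (C). Then
$$h(u_{ik})=h(X,Y)-h(X,Y\mid Z)=1,\qquad h(X\mid u_{ik})=h(Y\mid u_{ik})=1.$$
Hence $u_{ik}\in\operatorname{cl}(X)\cap\operatorname{cl}(Y)$. Submodularity now gives
$$h(Z,u_{ik})\le h(X,Z)+h(Y,Z)-h(X,Y,Z)=2,$$
so $u_{ik}\in\operatorname{cl}(Z)$ too. Doing this for all pairs $(i,k)$ yields a product $u$ of $(s,t)$.

Applying (7) to $s_{il},t_{lj},e_{jk}$ shows that $u_{ik}$ is a composite of $(u_{ij},e_{jk})$. Applying it to $e_{ij},s_{jl},t_{lk}$ shows that $u_{ik}$ is a composite of $(e_{ij},u_{jk})$. Thus $u$ is coherent.

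*Step 4: following a derivation.* Since $v=1$, finitely many applications of the defining relations transform the word $f$ into the word $e$. Let $L$ bound the lengths of the words involved. After finitely many extensions, we can assign a coherent family $[\alpha]$ to every nonempty word $\alpha$ of length at most $L$. For a generator $s$, we let $[s]=s$ and choose $[\alpha s]$ to be a product of $([\alpha],s)$.

By (7) and induction on the length of $\alpha'$, the family $[\alpha\alpha']$ is a product of $([\alpha],[\alpha'])$ whenever $\alpha\alpha'$ has length at most $L$. Products are unique up to entrywise parallelism, and replacing a factor by a parallel family does not change them. Moreover, $[st]$ is parallel to $[u]$ for every defining relation $st=u$.

Each step of the derivation therefore preserves the family up to parallelism. So $f_{12}$ and $e_{12}$ are parallel, contradicting (6). Since the maximum defining $\eta(D_v)$ is attained, it is strictly less than $n-4$. ∎

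*Proof of Theorem 7.1.* The network $D_v$ is computable from $v$. By Lemmas 7.2 and 7.3 and Theorem 4.2, $\gamma(D_v)=n-4$ if and only if $v\ne1$ in $K_0$. This is undecidable by (A). ∎

## 8 Conclusion

For every fixed mutual network, we determined the greatest optimal ECT up to a constant factor and found games that attain it. For acyclic networks, the exponent of the most difficult linear games is given by linear index coding. The classification begun in [1] thus extends, at the level of growth rates, to any number of players under mutual observation. Theorem 7.1 rules out an effective exact classification once one-way observation is allowed.

The main remaining question is whether linear games always attain the exponent. For acyclic networks this asks whether $\gamma(D)=n-\beta(D)$. For networks that combine cycles with one-way links, our results give $\kappa(D)\le\gamma(D)\le n-\omega(D)$, and it would be useful to identify further classes in which the exponent can be computed.
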